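\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cv}{\mathrm{CoVaR}}

\title{\bf Estimating CoVaR within Clearing Networks under Gaussian Shocks:\\ An Asymptotically Sharp Threshold for a Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
CoVaR with a multivariate-quantiles condition is a quantile of one institution's loss, given that $m$ other institutions are at their values-at-risk. Its kernel estimator converges at the rate $n^{-2/(m+4)}$, which puts system-wide scenarios out of reach. We study when this curse of dimensionality can be removed in Eisenberg--Noe clearing networks with independent centered Gaussian shocks, nonnegative capital, and conditioning values bounded away from the default boundaries. Let $\theta$ bound each institution's normalized interbank claims plus debts, and let $\alpha$ be the confidence level of the condition. As $\alpha\to1$, the problem has a sharp threshold at $\theta\sim3\,[\log(1/(1-\alpha))]^{-1/3}$. Below it, a two-step Gibbs estimator has error of order $n^{-1/2}$ after $n$ sweeps, with a constant that depends neither on $m$ nor on the size or topology of the network. Above it, approximating CoVaR to within a fixed additive error is NP-hard. At fixed levels we give explicit, non-matching bounds. In particular, the dimension-free rate holds whenever $\theta\le1/4$ and $1/2\le\alpha\le0.999$. We also extend polynomial-time estimation to bounded common shocks with finitely many scenarios.
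\end{abstract}

\section{Introduction}

In a financial crisis many institutions are distressed at once, and the debts between them carry losses from one balance sheet to the next. The CoVaR of \citet{AB} is the value-at-risk (VaR) of an institution given that one other institution is at its own VaR. To describe simultaneous distress, \citet{Huang} conditions on $m$ institutions. His estimator first replaces the $m$ VaRs by order statistics and then computes a kernel-weighted quantile from $n$ simulated observations. Its best rate of convergence is $n^{-2/(m+4)}$.

That work is motivated by contagion in financial networks, where $m$ can be large. With $m=30$, however, halving the error takes $2^{17}$ times as many observations. Rates of this kind are unavoidable for methods that use only independent observations and smoothness \citep{Stone}. A simulation analyst also knows the equations of the model. We therefore ask whether, in a model of contagion, CoVaR can be estimated efficiently for an \emph{arbitrary} number of conditioning institutions.

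We study the clearing model of \citet{EN} with $N$ institutions, independent centered Gaussian shocks and nonnegative capital. The conditioning VaRs have levels between $1/2$ and $\alpha$, and lie at a distance of at least $\delta$ from the default boundaries. The answer depends on $z_\alpha=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function, and on a bound $\theta$ for the \emph{connectivity} of the network. For institutions of equal size and volatility, the connectivity is the largest ratio of interbank claims plus interbank debts to total liabilities. We prove three results.
\begin{enumerate}[label=(\roman*)]
\item \emph{A dimension-free rate.} Under an explicit condition on $(\theta,\alpha)$, a two-step Gibbs estimator $\hat Y$ satisfies
\[
\pr\{|\hat Y-\cv|>\varepsilon\}\le \frac{C}{\varepsilon\delta\sqrt n},\qquad 0<\varepsilon\le1 .
\]
The constant $C$ does not depend on $m$, $N$, the capital levels or the topology, and the cost is polynomial in $N$ and $n$. The condition holds, for instance, if $\theta\le1/4$ and $\alpha\le0.999$.
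\item \emph{Hardness.} For every $\alpha>1/2$ and every $\theta$ with $\theta^3z_\alpha^2>54$, it is NP-hard to approximate CoVaR to within some fixed additive error.
\item \emph{Sharpness.} As $\alpha\to1$, the condition in (i) holds up to $\theta^3z_\alpha^2=54-o(1)$. The two regimes therefore meet at
\[
\theta\ \sim\ 3\Big(\log\frac1{1-\alpha}\Big)^{-1/3}.
\]
\end{enumerate}
In this limit, no polynomial-time estimator covers an essentially wider range of connectivities than ours, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At a fixed $\alpha$ there remains a gap between (i) and (ii).

\textit{Why is there a threshold?}---The following intuition guides the proofs. Observing large losses at an institution's creditors is evidence that it has defaulted. If it owes a total weight $a$ to the conditioning institutions, the law of its shortfall is exponentially tilted by about $h=az_\alpha$. When its capital is near $h/2$, it has two equally plausible states. In one, its loss and shortfall are near zero. In the other, they are near $h$ and $h/2$. The covariance of loss and shortfall is then about $h^2/8$. The remaining weight $\theta-a$ can link it to other institutions of the same kind, and these links amplify a perturbation once $(\theta-a)h^2/8>1$. The maximum of this quantity over $a$ is $\theta^3z_\alpha^2/54$.

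\subsection{Literature Review}

Simulation-based estimation of CoVaR begins with \citet{HLH}. For $m=1$, they obtain the rate $n^{-1/3}$ for general models and $n^{-1/2}$ for delta-gamma models. The closest work to ours is \citet{Huang}, whose estimand and first step we keep. Table~\ref{tab} compares the guarantees. Unlike the kernel estimator, ours uses the equations of the model. \citet{DF} derive tail asymptotics of CoVaR in bipartite networks of agents and assets.

\begin{table}[ht]
\centering
\caption{Simulation-Based Estimators of CoVaR}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Estimator & Model & Rate & Conditions\\
\midrule
Batching \citep{HLH} & smooth density & $n^{-1/3}$ & $m=1$\\
IS-inspired \citep{HLH} & delta-gamma & $n^{-1/2}$ & $m=1$\\
Kernel \citep{Huang} & smooth density & $n^{-2/(m+4)}$ & fixed $m$\\
Gibbs (this paper) & clearing, Assumptions 1--3 & $n^{-1/2}$ & uniformly in $m$\\
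\bottomrule
\end{tabular}
\end{table}

Among studies of clearing under random shocks, \citet{GY} bound the probability of contagion, and \citet{GHM} describe the law of firm values in each default regime. \citet{CK} represent defaults under zero recovery as a Bayesian network and compute conditional default probabilities with general inference algorithms. \citet{AC} develop Monte-Carlo methods for valuing bonds in a network. Hardness is known for worst-case shocks \citep{HK}, for clearing with credit default swaps \citep{SSB}, and for approximate inference in unrestricted Bayesian networks \citep{DL}. We know of no earlier error bound for CoVaR in a clearing network that is uniform in $m$, and of no earlier computational threshold for it.

Our upper bound follows the contraction method of \citet{Dob}, which \citet{WW} apply to Gibbs samplers. That method requires a uniform bound on the influence of one coordinate on another, whereas the influences here grow with the losses of neighboring institutions. Combining contraction with a moment bound is an idea found in \citet{DP} and \citet{HMS}. We implement it through exponential weights on the driving noise, which preserves the sharp constant. Our lower bound uses gadgets with two phases, as in \citet{Sly}. From \citet{GKK} we take the idea of joining internally reinforcing gadgets by weak repulsive links. Here the repulsion must come from nonnegative exposures, and the conditioning values must be the true VaRs.

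Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:est} introduces and analyzes the estimator. Section~\ref{sec:hard} establishes the hardness and the threshold, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:prob}

Institution $j\in\{1,\dots,N\}$ has net worth $e_j\ge0$ and total liabilities $P_j>0$. It owes $L_{ij}\ge0$ to institution $i$, where $L_{jj}=0$ and $\sum_iL_{ij}<P_j$. Its outside assets lose $s_j(\mu_j+Z_j)$, where $s_j>0$ and $Z_1,\dots,Z_N$ are independent standard normal variables. A loss in excess of $e_j$ is passed to the creditors pro rata, up to $P_j$. This is the Eisenberg--Noe model with payments floored at zero. The total losses $X_j$, measured in units of $s_j$, solve
\begin{equation}\label{model}
X=\mu+Z+A\sigma(X),\qquad \sigma_j(t)=\min\{(t-c_j)^+,\bar p_j\},
\end{equation}
where $\sigma(x)=(\sigma_j(x_j))_j$ is the vector of shortfalls and
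\[
A_{ij}=\frac{L_{ij}s_j}{P_js_i},\qquad c_j=\frac{e_j}{s_j},\qquad \bar p_j=\frac{P_j}{s_j}.
\]
The matrix $A$ is nonnegative, has zero diagonal, and has spectral radius below one. Every such matrix arises in this way, as one sees by taking $s^\top=\mathbf 1^\top(I-A)^{-1}$. The \emph{connectivity} of the network is $\max_j\sum_k(A_{jk}+A_{kj})$.

Since $|A\sigma(x)-A\sigma(x')|\le A|x-x'|$ coordinatewise, Equation~\eqref{model} has a unique solution. Let $d_j(t)=\I\{c_j<t<c_j+\bar p_j\}$ and $D(x)=\mathrm{diag}(d_j(x_j))$. The map $x\mapsto x-A\sigma(x)$ is a piecewise affine bijection, so $X$ has the positive density
\begin{equation}\label{density}
f(x)=(2\pi)^{-N/2}\exp\big\{-\tfrac12\|x-\mu-A\sigma(x)\|^2\big\}\det\big(I-AD(x)\big).
\end{equation}
Let $1\le m<N$ and $Y=X_N$, and let $q_i$ be the $\alpha_i$-quantile of $X_i$. For $\beta\in(0,1)$, the target is defined by
\begin{equation}\label{covar}
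\pr\{Y\le\cv\mid X_1=q_1,\dots,X_m=q_m\}=\beta .
\end{equation}
Conditional laws are always those obtained by restricting and normalizing \eqref{density}.

\begin{assumption}\label{a1}
The connectivity is at most $\theta>0$, we have $\max_j|\mu_j|\le\bar\mu$, and $1/2\le\alpha_i\le\alpha<1$ for $i\le m$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\delta\in(0,1]$ and all $i\le m$, we have $|q_i-c_i|\ge\delta$ and $|q_i-c_i-\bar p_i|\ge\delta$.
\end{assumption}

The main case is $\bar\mu=0$. Nonzero means are needed for the common shocks of Section~\ref{sec:common}. Assumption~\ref{a2} keeps the condition away from the points where $f$ can jump. Under it, dominated convergence shows that \eqref{covar} agrees with conditioning on shrinking neighborhoods of $q=(q_1,\dots,q_m)$, which is the definition used by \citet{Huang}.

For $\theta\le1/4$, put $z=\max\{1,z_\alpha\}$ and
\begin{gather*}
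\vartheta=\theta+\tfrac43\theta^2,\qquad \bar q=3\bar\mu+\frac{z+1}{1-\theta},\qquad H_0=2\theta(\theta+\bar\mu),\qquad \bar x=1+\bar\mu+H_0+\vartheta\bar q,\\
\bar H(w)=H_0+(\vartheta-w)\bar q+w\bar x,\qquad K_1(H)=\frac{(H+2.26)^2}{4},\qquad K_2(H)=\frac{(1+\theta^2)^2(H+14)^2}{8}.
\end{gather*}
Then $\vartheta\le1/3$. Also $1\le\bar x\le\bar q$, because $(1-\vartheta)\bar q\ge2\bar\mu+4/3$.

\begin{assumption}\label{a3}
We have $\theta\le1/4$ and $\displaystyle\rho:=\min_{\nu\in\{1,2\}}\ \max_{0\le w\le\vartheta}wK_\nu\big(\bar H(w)\big)<1$.
\end{assumption}

Assumption~\ref{a3} involves only $(\theta,\alpha,\bar\mu)$, and Section~\ref{sec:range} gives simple sufficient conditions for it. In Section~\ref{sec:est} and its proofs, $C$ denotes positive constants that depend only on $(\theta,\alpha,\beta,\bar\mu)$. We write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$, $s^\pm=\max\{\pm s,0\}$, and $\xi$ for a standard normal variable.

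\section{A Two-Step Gibbs Estimation}\label{sec:est}

Fix an institution $j$, and abbreviate $\sigma=\sigma_j$, $d=d_j$ and $\kappa=\sum_iA_{ij}^2\le\theta^2$. For $\omega=(b,h,g)\in\Omega:=\R^2\times[0,\theta^2/2]$, define the density
\begin{equation}\label{site}
\pi_\omega(t)\ \propto\ \exp\big\{-\tfrac12(t-b)^2+h\sigma(t)-\tfrac\kappa2\sigma(t)^2-g\,d(t)\big\}.
\end{equation}
Let $F_\omega$ be its distribution function and $T_\omega=F_\omega^{-1}\circ\Phi$, so that $T_\omega(\xi)$ has density $\pi_\omega$. Lemma~\ref{l:site} below shows that the law of $X_j$ given the other losses is $\pi_\omega$ with $\omega=\omega_j(x)=(b_j,h_j,g_j)$, where
\begin{gather*}
b_j=\mu_j+\sum_kA_{jk}\sigma_k(x_k),\qquad h_j=\sum_iA_{ij}\Big[x_i-\mu_i-\sum_{k\ne j}A_{ik}\sigma_k(x_k)\Big],\\
g_j=-\log\big(1-[(I-AD_j)^{-1}A]_{jj}\big),
\end{gather*}
and $D_j$ is $D(x)$ with its $j$-th entry set to zero. This leads to the following estimator.

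\begin{description}
\item[Step 1.] Simulate $n$ independent copies of $X$. For $i\le m$, let $\hat q_i$ be the $\lceil n\alpha_i\rceil$-th smallest value of $X_i$, projected onto $[-\bar q,\bar q]$.
\item[Step 2.] Pin $x_i=\hat q_i$ for $i\le m$, and start from $x_j=0$ for $j>m$. A \emph{sweep} visits $j=m+1,\dots,N$ in turn and replaces $x_j$ by $T_{\omega_j(x)}(\xi)$, with a fresh $\xi$ each time. Run $n$ sweeps and record $x_N$ after each. Let $\hat Y$ be the $\lceil n\beta\rceil$-th smallest recorded value.
\end{description}

There is no bandwidth and no burn-in. In Step~1, iterating \eqref{model} contracts the maximum norm by the factor $\theta$, and an accuracy of $n^{-1/2}$ suffices for all our bounds. An update in Step~2 solves one linear system and inverts a distribution function made of three normal pieces. The cost is therefore polynomial in $N$ and $n$. As usual in simulation, we count arithmetic, elementary functions, $\Phi^{\pm1}$ and normal variates at unit cost, and we do not analyze rounding.

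\subsection{Contraction}

The first lemma records how the conditional law of one loss depends on the others.

\begin{lemma}\label{l:site}
Suppose that Assumption~\ref{a1} holds with $\theta\le1/4$. Then $\omega_j(x)\in\Omega$, and the density of $X_j$ given $X_k=x_k$, $k\neq j$, is $\pi_{\omega_j(x)}$. There are nonnegative matrices $W^{(1)},W^{(2)},W^{(3)}$ with zero diagonals, whose sum $W$ is symmetric with row sums at most $\vartheta$, such that
\begin{equation}\label{size}
|b_j-\mu_j|+|h_j|\le\theta\bar\mu+\sum_kW_{jk}|x_k| .
\end{equation}
Moreover, for $\nu\in\{1,2\}$ and $\|(b,h,g)\|_\nu:=|b|+|h|/\nu+|g|/2$,
\begin{equation}\label{lip}
\|\omega_j(x)-\omega_j(x')\|_\nu\le\sum_k\Big[W^{(1)}_{jk}\frac{|x_k-x'_k|}{\nu}+W^{(2)}_{jk}|\sigma_k(x_k)-\sigma_k(x_k')|+W^{(3)}_{jk}|d_k(x_k)-d_k(x_k')|\Big].
\end{equation}
\end{lemma}

The density $\pi_\omega$ may have two distant modes, so $T_\omega$ has no useful Lipschitz constant. We use a weaker property. A nondecreasing function $G$ has \emph{spread} $H$ if, for some $k\in\R$,
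\[
k-s^-\le G(s)\le k+H+s^+\qquad\text{for all }s\in\R .
\]
Define $H(\omega)=|h|+3\kappa|b|+\kappa+2g$.

\begin{lemma}\label{l:spread}
Let $\theta\le1/4$ and $\omega\in\Omega$. Then
\begin{equation}\label{Tbound}
b-h^--\kappa(b^++1)-g-s^-\ \le\ T_\omega(s)\ \le\ b+h^++g+s^+ .
\end{equation}
In particular, $T_\omega$ and $\sigma\circ T_\omega$ have spread $H(\omega)$. Furthermore, $\sigma\circ T_\omega$ has spread $\frac{1+\kappa}2H(\omega)+4$.
\end{lemma}

The last statement says that, under a strong tilt, the shortfall spreads over only about half the range available to the loss. This factor is needed for the constant $54$. We next bound the effect of a change of parameter on one update. Let $\mathcal T_\nu$ consist of the functions $t/\nu$, $\sigma(t)$, $d(t)$ and $\I\{t\le y\}$, $y\in\R$.

\begin{lemma}\label{l:step}
Let $\theta\le1/4$ and $0\le u\le2/5$. Then $\E e^{u(|\xi|-1)}\le1$. If $\omega,\omega'\in\Omega$, $H\ge\max\{H(\omega),H(\omega')\}$, $\nu\in\{1,2\}$ and $\phi\in\mathcal T_\nu$, then
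\[
\E\Big[\big|\phi(T_\omega(\xi))-\phi(T_{\omega'}(\xi))\big|\,e^{u(|\xi|-1)}\Big]\le K_\nu(H)\,\|\omega-\omega'\|_\nu .
\]
\end{lemma}

Along a run of the sampler, $H$ is random and unbounded. The exponential weight in Lemma~\ref{l:step} lets us charge each large value of $H$ to the earlier noise that caused it. This yields the central estimate of the paper. For possibly random vectors $v,v'\in[-\bar q,\bar q]^m$, write
\[
e(v,v')=\max_{i\le m}\E\big[|v_i-v_i'|+|d_i(v_i)-d_i(v_i')|\big].
\]
Lemmas~\ref{l:couple} and~\ref{l:cdf} also allow $m=0$, in which case $e(v,v')=0$.

\begin{lemma}\label{l:couple}
Suppose that Assumptions~\ref{a1} and~\ref{a3} hold. Run two copies of the sampler with the same noise, pinned at vectors $v,v'\in[-\bar q,\bar q]^m$ such that $(v,v')$ is independent of that noise. Reset the free coordinates of the second copy to zero after sweep $r\ge0$. Denote the states after $\ell$ sweeps by $x^{(\ell)}$ and $x'^{(\ell)}$. Then, for all $j>m$, $\ell\ge1$ and $y\in\R$,
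\[
\E\big(x_j^{(\ell)}\big)^2\le C\qquad\text{and}\qquad
\E\big|\I\{x_j^{(r+\ell)}\le y\}-\I\{x_j'^{(r+\ell)}\le y\}\big|\le C\big(\rho^\ell+e(v,v')\big).
\]
\end{lemma}

\subsection{Rate of Convergence}

As in \citet{Huang}, the error of the empirical distribution function has three sources: the estimated VaRs, the sampling variation, and the bias. Lemma~\ref{l:couple} controls all three.

\begin{lemma}\label{l:cdf}
Suppose that Assumptions~\ref{a1} and~\ref{a3} hold. Fix $v\in[-\bar q,\bar q]^m$ and $j>m$, and let $F$ be the distribution function of $X_j$ given $(X_1,\dots,X_m)=v$.
\begin{enumerate}[label=(\roman*)]
\item The second moment of $F$ is at most $C$. On any interval $[-L,L]$, its density is bounded below by a positive constant that depends only on $(L,\theta,\alpha,\bar\mu)$.
\item Let $\hat F_n$ be the empirical distribution function of $x_j$ over $n$ sweeps pinned at $v'\in[-\bar q,\bar q]^m$, where $v'$ is independent of the noise. Then $\sup_y\E|\hat F_n(y)-F(y)|\le C\big(n^{-1/2}+e(v,v')\big)$.
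\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:var}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. Then $q\in[-\bar q,\bar q]^m$, $\max_i\E|\hat q_i-q_i|\le C/\sqrt n$, and $e(q,\hat q)\le C/(\delta\sqrt n)$.
\end{lemma}

Inverting $\hat F_n$ gives our first main result.

\begin{theorem}\label{t:rate}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. There is a constant $C$, depending only on $(\theta,\alpha,\beta,\bar\mu)$, such that for all $n\ge1$ and $\varepsilon\in(0,1]$,
\[
\pr\big\{|\hat Y-\cv|>\varepsilon\big\}\le\frac{C}{\varepsilon\,\delta\sqrt n}.
\]
\end{theorem}

\begin{remark}
The network may be dense and may contain cycles of any length. Although $m$ VaRs are estimated in Step~1, the bound has no factor $\log m$. The reason is that the maximum in $e(q,\hat q)$ stands outside the expectation.
\end{remark}

\subsection{Admissible Connectivity}\label{sec:range}

The function $K_1$ gives useful bounds at conventional confidence levels, and $K_2$ gives the sharp asymptotic range.

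\begin{lemma}\label{l:range}
Assumption~\ref{a3} holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\bar\mu=0$, $\theta\le1/4$ and $\theta^3z_\alpha^2\le1/5$. This includes all $\theta\le1/4$ when $\alpha\le0.999$.
\item $\bar\mu$ and $\lambda\in(0,54)$ are fixed, $\theta^3z_\alpha^2=\lambda$, and $\alpha$ is sufficiently close to one.
\end{enumerate}
\end{lemma}

\subsection{Common Shocks}\label{sec:common}

Institutions are also exposed to common risk factors. Let $\mu$ now be random and independent of $Z$, taking $S$ given values in $[-\bar\mu,\bar\mu]^N$ with given probabilities. These values may be, for example, nonlinear portfolio losses in a list of market scenarios. The VaRs and CoVaR refer to the resulting mixture.

\begin{theorem}\label{t:common}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold for this model. From two runs of Step~1 and $S(m+1)$ runs of $n$ sweeps, one can compute an estimator $\tilde Y$ such that, for all $\varepsilon\in(0,1]$,
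\[
\pr\big\{|\tilde Y-\cv|>\varepsilon\big\}\le\frac{CSm^2}{\varepsilon\,\delta\,n^{1/4}} .
\]
Hence CoVaR can be estimated to within $\varepsilon$, with probability at least $3/4$, at a cost polynomial in $N$, $S$, $1/\varepsilon$ and $1/\delta$.
\end{theorem}

This bound is not dimension-free, because the conditional probabilities of the scenarios must also be estimated. By Lemma~\ref{l:range}(ii), however, it covers the same asymptotic range of connectivities for every fixed $\bar\mu$.

\section{The Computational Threshold}\label{sec:hard}

We now show that a restriction on the connectivity is necessary for every efficient method. The building block is a cluster of $M$ borrowers with parameters $(c_1,\bar p_1)$ and $M$ lenders with parameters $(c_2,\bar p_2)$. Each lender loses $w$ times the average shortfall $u$ of the borrowers, and the condition tilts every shortfall by about $h$. Define
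\[
\Lambda_1(t)=\log\E\, e^{t\min\{(\xi-c_1)^+,\,\bar p_1\}},\qquad
\Lambda_2(v)=\log\E\, e^{h\min\{(\xi+v)^+,\,\bar p_2\}},\qquad
\Lambda_1^*(u)=\sup_t\{tu-\Lambda_1(t)\}.
\]
A borrower's shortfall has atoms at $0$ and $\bar p_1$, so $\Lambda_1^*$ is finite and continuous on $[0,\bar p_1]$. For large $M$, the conditional law of $u$ is governed by
\begin{equation}\label{psi}
\psi(u)=-\Lambda_1^*(u)+hu+\Lambda_2(wu-c_2)-\tfrac12\gamma^2(u-u_0)^2,\qquad 0\le u\le\bar p_1 ,
\end{equation}
where the small last term comes from the links between clusters. The next lemma shows that a cluster can have two equally plausible levels of default.

\begin{lemma}\label{l:phase}
Let $h,w>0$ satisfy $wh^2>8$. There are rationals $c_1,\bar p_1>0$ and numbers $u_0\in(0,\bar p_1)$ and $\gamma_0>0$ with the following property. If $\bar p_2=(1+w)\bar p_1$ and $0<\gamma\le\gamma_0$, then for some $c_2\ge0$ the function $\psi$ has at least two global maximizers.
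\end{lemma}

A creditor that is common to two clusters makes them compete, since defaults in either one would explain its observed loss. We place a cluster at each vertex of a graph and common creditors along its edges. The most plausible explanations of the stress scenario then encode the largest independent sets of the graph, and CoVaR reveals their size.

\begin{theorem}\label{t:hard}
Fix $\alpha\in(1/2,1)$, $\beta\in(0,1)$ and $\theta$ with $\theta^3z_\alpha^2>54$. There is $\varepsilon_0>0$ such that computing $\cv$ to within $\varepsilon_0$ is NP-hard for networks with rational data and connectivity at most $\theta$. This holds even if the network is acyclic, $\mu=0$, $\alpha_1=\dots=\alpha_m=\alpha$, and Assumption~\ref{a2} holds with $\delta=1$.
\end{theorem}

Recall that $z_\alpha^2\sim2\log(1/(1-\alpha))$ as $\alpha\to1$, and that $\theta$ is only an upper bound on the connectivity. Theorem~\ref{t:rate}, Lemma~\ref{l:range}(ii) and Theorem~\ref{t:hard} therefore give the threshold at once.

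\begin{theorem}\label{t:threshold}
Fix $\beta\in(0,1)$ and $t>0$. Consider the networks that satisfy Assumptions~\ref{a1} and~\ref{a2} with $\bar\mu=0$ and
\[
\theta=t\,\Big(\log\frac1{1-\alpha}\Big)^{-1/3}.
\]
For every $\alpha$ sufficiently close to one, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $t<3$, then $\pr\{|\hat Y-\cv|>\varepsilon\}\le C/(\varepsilon\delta\sqrt n)$ for all these networks, all $n$ and all $\varepsilon\in(0,1]$, where $C$ depends only on $(t,\alpha,\beta)$.
\item If $t>3$, then approximating $\cv$ on these networks to within some fixed additive error is NP-hard.
\end{enumerate}
\end{theorem}

\begin{remark}
The sharpness is asymptotic. At $\alpha=0.99$, Lemma~\ref{l:range}(i) gives the dimension-free rate for $\theta\le0.25$, while Theorem~\ref{t:hard} gives hardness for $\theta\ge2.16$. We do not locate the transition between these values. The hardness is also a worst-case statement, so a particular network above the threshold may be easy.
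\end{remark}

\section{Conclusions}\label{sec:conc}

In clearing networks with independent Gaussian shocks and low connectivity, CoVaR at conditioning values away from the default boundaries can be estimated at the canonical Monte-Carlo rate, uniformly in the number of conditioning institutions. At high connectivity, even a fixed accuracy is NP-hard to attain. The boundary is asymptotically $3[\log(1/(1-\alpha))]^{-1/3}$, so every positive connectivity admits hard instances at a sufficiently extreme confidence level. The exact boundary at fixed levels remains open. So do the effects of bankruptcy costs and non-Gaussian shocks, and the treatment of a few large hubs that exceed the connectivity bound.

\appendix

\section{Proof of Lemma \ref{l:site}}

\begin{proof}
Put $x_j=t$ in \eqref{density}. The $j$-th coordinate of $x-\mu-A\sigma(x)$ is $t-b_j$. For $i\ne j$, the $i$-th coordinate is the bracket in the definition of $h_j$, minus $A_{ij}\sigma_j(t)$. Expanding the squares gives the first three terms of \eqref{site}. Let $G(D)=(I-AD)^{-1}A$ and $\gamma_j=G(D_j)_{jj}$. The rank-one determinant formula gives
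\[
\det(I-AD(x))=\det(I-AD_j)\,\big(1-\gamma_jd_j(t)\big),
\]
and the last factor equals $e^{-g_jd_j(t)}$.

Let $R=\sum_{l\ge1}A^l$, so that $0\le G(D_j)\le R$ entrywise. The product of the $j$-th row sum and the $j$-th column sum of $A$ is at most $\theta^2/4$. The corresponding sums of $R$ are at most $1/(1-\theta)\le4/3$ times as large. Since $A_{jj}=0$,
\[
\gamma_j\le R_{jj}=(RA)_{jj}\le\frac{\theta^2}3\le\frac1{48}\qquad\text{and}\qquad\sum_kR_{jk}R_{kj}\le\frac49\theta^2 .
\]
Hence $0\le g_j\le\frac{48}{47}\gamma_j\le\theta^2/2$. The identity $G(D)-G(D')=G(D)(D-D')G(D')$ gives
\[
|g_j(x)-g_j(x')|\le\frac{48}{47}\sum_{k\ne j}R_{jk}R_{kj}\,|d_k(x_k)-d_k(x_k')| .
\]
For $k\ne j$, set $W^{(1)}_{jk}=A_{kj}$, $W^{(2)}_{jk}=A_{jk}+(A^\top A)_{jk}$ and $W^{(3)}_{jk}=\frac34R_{jk}R_{kj}$. Then $W$ is symmetric, with row sums at most $\theta+\theta^2+\theta^2/3=\vartheta$. Equations~\eqref{size} and~\eqref{lip} now follow from the definitions of $b_j$ and $h_j$ and from $0\le\sigma_k(t)\le t^+$.
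\end{proof}

\section{Proof of Lemma \ref{l:spread}}

We use the inequality
\begin{equation}\label{PhiPhi}
\Phi(s)\bar\Phi(s)\le\tfrac14e^{-s^2/2}.
\end{equation}
It holds because, for independent standard normal $\xi_1,\xi_2$, we have $4\Phi(s)\bar\Phi(s)=\pr\{\max_i|\xi_i|>|s|\}\le\pr\{\xi_1^2+\xi_2^2>s^2\}$. We also use the fact that multiplying a density by a nondecreasing function makes the law stochastically larger.

\begin{proof}
First let $g=0$, and write $T=T_\omega$.

\emph{Bounds on $T$.} The logarithmic derivative of $\pi_\omega(t)/\varphi(t-b-h^+)$ is $-h^++(h-\kappa\sigma)d\le0$. Hence $T(s)\le b+h^++s$.

Next let $k=b-h^--\kappa(b^++1)$, and write $\pi_\omega(t)=\varphi(t-k)e^{\lambda(t)}$. Then $\lambda'(t)\ge\kappa(b^++1-t^+)$. Thus $\lambda$ is nondecreasing on $(-\infty,k]$, and $\lambda(k+y)-\lambda(k)\ge\kappa(y-y^2/2)$ for $y\ge0$. The mass to the left of $k$ is at most $e^{\lambda(k)}/2$. Since $\E[|\xi|-\xi^2/2]>0$, Jensen's inequality shows that the mass to the right is at least $e^{\lambda(k)}/2$. Hence $F_\omega(k)\le1/2$. The monotonicity of $\lambda$ then gives $F_\omega(k-y)\le2\Phi(-y)F_\omega(k)\le\Phi(-y)$. This proves \eqref{Tbound} for $g=0$.

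\emph{A tail bound.} Let $\tilde\sigma$ be any nondecreasing $1$-Lipschitz function, let $\eta\ge0$, and let $V$ have density proportional to $\varphi(t-b)e^{\eta\tilde\sigma(t)}$. We claim that
\begin{equation}\label{tail}
\pr\big\{\tilde\sigma(V)<\tilde\sigma(b+\eta)-\eta/2-y\ \big|\ V\le b+\eta\big\}\le2e^{-y^2/2},\qquad y\ge0 .
\end{equation}
We may take $b=0$ and $\tilde\sigma(\eta)=0$, so that $\tilde\sigma(t)\ge t-\eta$ for $t\le\eta$. The unnormalized mass of $(-\infty,\eta]$ is then at least $\frac12e^{-\eta^2/2}$. The event in \eqref{tail} implies $V<\eta/2-y$, so its unnormalized mass is at most $e^{-\eta^2/2-\eta y}\Phi(\eta/2-y)$. The ratio is at most $2e^{-2y^2}$ if $y\le\eta/2$, and at most $2e^{-\eta y-(y-\eta/2)^2/2}$ otherwise. This proves \eqref{tail}. Note also that $2e^{-(y+3)^2/2}<\varphi(y+1)\le\Phi(-y)$ for $y\ge0$.

\emph{The spread of $\sigma\circ T$.} Let $y\ge0$. There are three cases.

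(a) Suppose that $h\ge0$ and $\eta:=h-\kappa(b^++h)>0$. On $(-\infty,b+\eta]$, the ratio of $\pi_\omega$ to $\varphi(t-b)e^{\eta\sigma(t)}$ is nondecreasing. Hence \eqref{tail} also holds under $\pi_\omega$ with $\tilde\sigma=\sigma$, and $\sigma(T(-y))\ge\sigma(b+\eta)-\eta/2-3-y$. By \eqref{Tbound}, $\sigma(T(y))\le\sigma(b+\eta)+h-\eta+y$. This gives the spread $h/2+\kappa(b^++h)/2+3$.

(b) Suppose that $0\le h\le\kappa(b^++h)$. Then \eqref{Tbound} gives the spread $h+\kappa(b^++1)$, which is at most $h/2+\kappa(b^++h)/2+\kappa(b^++1)$.

(c) Suppose that $h<0$. When $\kappa=0$, apply \eqref{tail} to $-T(\xi)$ with $\tilde\sigma(t)=-\sigma(-t)$ and $\eta=|h|$. This gives $\sigma(T(y))\le\sigma(b+h)+|h|/2+3+y$. The bound persists for $\kappa>0$, because $e^{-\kappa\sigma^2/2}$ is nonincreasing. By \eqref{Tbound}, $\sigma(T(-y))\ge\sigma(b+h)-\kappa(b^++1)-y$.

In all cases, $\sigma\circ T$ has spread $\frac{1+\kappa}2|h|+\frac32\kappa(|b|+1)+3$.

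\emph{The case $g>0$.} The factor $e^{-gd}$ changes $\log[F_\omega/(1-F_\omega)]$ by at most $g$. By \eqref{PhiPhi}, the derivative of $\log(\Phi/\bar\Phi)$ exceeds one. Therefore
\[
T_{(b,h,0)}(s-g)\le T_{(b,h,g)}(s)\le T_{(b,h,0)}(s+g).
\]
This proves \eqref{Tbound} and adds at most $2g$ to each spread. The last assertion of the lemma follows because $\kappa+g\le1$.
\end{proof}

\section{Proof of Lemma \ref{l:step}}

\begin{proof}
Define $\chi(s)=e^{u^2/2-u}\exp\{-\frac12[(|s|-u)^+]^2\}$. It is even and nonincreasing in $|s|$, and $e^{-s^2/2+u(|s|-1)}\le\chi(s)\le1$. Since $u\le2/5$,
\[
\int\chi=e^{u^2/2-u}\big(2u+\sqrt{2\pi}\big)\le\sqrt{2\pi}\,e^{u^2/2-u/5}\le\sqrt{2\pi}.
\]
This proves the first assertion.

Let $G$ be continuous and nondecreasing with spread $H$. The superlevel sets of $\chi$ are intervals $[-r,r]$, and $G(r)-G(-r)\le H+2r$. Integrating over the levels gives
\begin{equation}\label{stieltjes}
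\int\chi\,dG\le H+\sqrt{2\pi}\le H+2.51 .
\end{equation}
Next, $\Cov(\I\{\xi>s\},G(\xi))=\Phi(s)\E[G(\xi);\xi>s]-\bar\Phi(s)\E[G(\xi);\xi\le s]$. Inserting the bounds that define the spread yields
\begin{equation}\label{covbound}
0\le\Cov(\I\{\xi>s\},G(\xi))\le H\Phi(s)\bar\Phi(s)+\varphi(s)+\bar\Phi(|s|)\big[\varphi(0)-\varphi(s)\big]\le\frac{H+2}4e^{-s^2/2}.
\end{equation}
The last step uses \eqref{PhiPhi}, $|s|\bar\Phi(|s|)\le\varphi(s)$, $|\varphi'|\le1/4$ and $\frac54\varphi(0)<\frac12$.

Let $\omega_\tau=(1-\tau)\omega+\tau\omega'$ for $0\le\tau\le1$. By convexity, $H(\omega_\tau)\le H$. By Lemma~\ref{l:spread}, $T_{\omega_\tau}$ has spread $H$ and $\sigma\circ T_{\omega_\tau}$ has spread $H_\sigma$, where we take $H_\sigma=H$ if $\nu=1$ and $H_\sigma=\frac{1+\theta^2}2H+4$ if $\nu=2$. Since \eqref{site} is an exponential family,
\[
\partial_\tau F_{\omega_\tau}(t)=\Cov\big(\I\{V\le t\},\ (b'-b)V+(h'-h)\sigma(V)-(g'-g)d(V)\big),\qquad V=T_{\omega_\tau}(\xi).
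\]
Write $s_\tau(t)=T_{\omega_\tau}^{-1}(t)$. Apply \eqref{covbound} to the first two terms. Since $0\le d\le1$, the covariance with $d(V)$ is at most $\Phi(s_\tau)\bar\Phi(s_\tau)$ in absolute value. Thus
\[
|\partial_\tau F_{\omega_\tau}(t)|\le\frac\Theta4e^{-s_\tau(t)^2/2},\qquad\Theta=(H+2)|b-b'|+(H_\sigma+2)|h-h'|+|g-g'| .
\]
Because $\partial_\tau F_{\omega_\tau}(t)=\varphi(s_\tau(t))\,\partial_\tau s_\tau(t)$, we obtain
\begin{align*}
\E\Big[\big|\I\{T_\omega(\xi)\le t\}-\I\{T_{\omega'}(\xi)\le t\}\big|e^{u(|\xi|-1)}\Big]
&=\Big|\int_{s_0(t)}^{s_1(t)}e^{u(|s|-1)}\varphi(s)\,ds\Big|\\
&\le\frac\Theta4\int_0^1\chi(s_\tau(t))\,d\tau .
\end{align*}
Integrate over $t$ against the variation measure of $\phi$. By \eqref{stieltjes} and $\chi\le1$, the expectation in the lemma is at most $\Theta\ell/4$, where
\[
\ell=\max\{(H+2.51)/\nu,\ H_\sigma+2.51,\ 2\}.
\]
If $\nu=1$, then $\Theta\le(H+2)\|\omega-\omega'\|_1$ and $(H+2)\ell/4\le K_1(H)$. If $\nu=2$, put $B=\frac{1+\theta^2}2(H+14)$. Then $\ell\le B$, $\Theta\le2B\|\omega-\omega'\|_2$ and $B^2/2=K_2(H)$.
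\end{proof}

\section{Proof of Lemma \ref{l:couple}}

\begin{proof}
Number the single updates by $t=1,2,\dots$. Update $t$ visits the institution $j(t)$, uses the noise $\xi_t$, and assigns the values $y_t$ and $y'_t$ in the two copies. We follow the second copy only from sweep $r$ onward, and we set $y'_t=0$ in sweep $r$. Let $\zeta_t=|\xi_t|-1$ and $w_t=\sum_{k>m}W_{j(t)k}\le\vartheta$. Define
\[
P_{ts}=W_{j(t)j(s)}\,\I\{0<t-s<N-m\},\qquad\Gamma=\sum_{l\ge1}P^l .
\]
Apart from the pins and the initial zeros, update $t$ reads only the values assigned at times $s$ with $0<t-s<N-m$. Any $N-m$ consecutive updates visit distinct institutions, and $W$ is symmetric. Hence row $t$ of $P$ sums to at most $w_t$, and every column sums to at most $\vartheta$. The matrix $\Gamma$ is strictly lower triangular, with row and column sums at most $\vartheta/(1-\vartheta)$.

\emph{Part 1: domination.} We claim that in each copy the parameter $\omega$ used at time $t$ and the value assigned satisfy
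\begin{equation}\label{dom}
H(\omega)\le H_t:=\bar H(w_t)+(\Gamma\zeta)_t,\qquad |y_t|,\,|y'_t|\le M_t:=\bar x+\zeta_t+(\Gamma\zeta)_t .
\end{equation}
By \eqref{size} and \eqref{Tbound}, both $H(\omega_j(x))$ and $|T_{\omega_j(x)}(s)|-|s|-\bar\mu$ are at most $H_0+\sum_kW_{jk}|x_k|$. By induction on $t$, this quantity is at most
\[
H_0+(\vartheta-w_t)\bar q+w_t\bar x+\big(P(\zeta+\Gamma\zeta)\big)_t=H_t .
\]
Since $1+\bar\mu+\bar H(w_t)\le\bar x$, the assigned value is at most $M_t$ in absolute value. This proves \eqref{dom} for the first copy. In particular $M_t\ge0$, so the zeros assigned at the reset satisfy the bound, and the induction also applies to the second copy. Finally, $\E M_t^2\le C$ by the bound on the row sums of $\Gamma$. This proves the first assertion.

\emph{Part 2: weighted discrepancies.} Let $\nu$ attain the minimum in Assumption~\ref{a3}, and put $\lambda=2/(\vartheta+2.26)$. The function $\log K_\nu$ is concave on $[0,\infty)$, and $\bar H(w_t)\ge\vartheta$. The tangent line at $\bar H(w_t)$ therefore gives
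\begin{equation}\label{tangent}
K_\nu(H_t)\le K_\nu\big(\bar H(w_t)\big)\exp\{\lambda_t(\Gamma\zeta)_t\}
\end{equation}
for a deterministic $\lambda_t\in[0,\lambda]$.

Call a deterministic vector $(u_s)_{s\le t}$ \emph{admissible at time $t$} if $0\le u_s\le\lambda\sum_{t'>t}\Gamma_{t's}$ for all $s\le t$. Its entries are at most $\lambda\vartheta/(1-\vartheta)$, which is less than $2/5$ because $\vartheta\le1/3$. Define
\[
\Delta_t=\sup_{\phi,\,u}\ \E\Big[|\phi(y_t)-\phi(y'_t)|\exp\Big\{\sum_{s\le t}u_s\zeta_s\Big\}\Big],
\]
where $\phi$ ranges over the class $\mathcal T_\nu$ of institution $j(t)$ and $u$ is admissible at time $t$. In sweep $r$, the difference is at most $1+M_t$. The $\zeta_s$ are independent, with $\E e^{u_s\zeta_s}\le1$ and $\E|\zeta_s|e^{u_s\zeta_s}\le C$. Hence $\Delta_t\le C$ in sweep $r$. If $r=0$, the two initial states coincide on the free coordinates.

\emph{Part 3: the recursion.} Let $t$ come after sweep $r$, and fix $\phi$ and an admissible $u$. Condition on the pins and on $(\xi_s)_{s<t}$. Apply Lemma~\ref{l:step} with $H=H_t$ and exponent $u_t$, and then apply \eqref{tangent}. The expectation defining $\Delta_t$ is at most
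\[
K_\nu\big(\bar H(w_t)\big)\,\E\Big[\|\omega-\omega'\|_\nu\exp\Big\{\sum_{s<t}\tilde u_s\zeta_s\Big\}\Big],\qquad\tilde u_s=u_s+\lambda_t\Gamma_{ts},
\]
where $\omega,\omega'$ are the parameters used at time $t$. We have $\tilde u_s\le\lambda\sum_{t'\ge t}\Gamma_{t's}$. Thus the restriction of $\tilde u$ is admissible at every earlier time.

Now expand $\|\omega-\omega'\|_\nu$ by \eqref{lip}. Consider a free institution last updated at time $s$. The weights of the later noise integrate to at most one, so its three terms contribute at most $P_{ts}\Delta_s$. The pins are independent of the noise, so together they contribute at most $\vartheta\,e(v,v')$. Since $w_tK_\nu(\bar H(w_t))\le\rho$,
\[
\Delta_t\le\rho\max_{0<t-s<N-m}\Delta_s+Ce(v,v'),
\]
where an empty maximum is zero. The times $s$ lie in the current or the preceding sweep. Induction on $t$ gives $\Delta_t\le C\rho^\ell+Ce(v,v')/(1-\rho)$ throughout sweep $r+\ell$. Taking $u=0$ and $\phi=\I\{\cdot\le y\}$ completes the proof.
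\end{proof}

\section{Proof of Lemma \ref{l:cdf}}

\begin{proof}
A sweep pinned at $v$ preserves the conditional law of the free coordinates and has an everywhere positive transition density. Such a chain converges to its invariant law in total variation from every starting point \citep[Theorem 1 and Corollary 1]{Tierney}.

(i) By this convergence and Lemma~\ref{l:couple}, every free coordinate has conditional second moment at most $C$. By \eqref{size}, under the conditional law,
\begin{equation}\label{bh}
\E(|b_j|+|h_j|)^2\le C .
\end{equation}
Thus $|b_j|+|h_j|\le C$ with probability at least $1/2$. On this event, since $0\le\sigma(t)\le|t|$, the right side of \eqref{site} has integral at most $C$, and it is at least $e^{-C(1+L)^2}$ on $[-L,L]$. The density of $F$ is $\E\,\pi_{\omega_j}(t)$, so the claim follows.

(ii) Let $F_n$ be the empirical distribution function of the run pinned at $v$ with the same noise. Then
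\[
\hat F_n(y)-F(y)=\underbrace{\hat F_n(y)-F_n(y)}_{\text{Error I}}+\underbrace{F_n(y)-\E F_n(y)}_{\text{Error II}}+\underbrace{\E F_n(y)-F(y)}_{\text{Error III}} .
\]
Lemma~\ref{l:couple} with $r=0$ gives $\E|\text{Error I}|\le C(1/n+e(v,v'))$.

For the other two errors, pin both copies at $v$. Let $I_\ell=\I\{x_j^{(\ell)}\le y\}$, and let $I'_{r+\ell}$ be the corresponding indicator for the copy that is reset after sweep $r$. Then $I'_{r+\ell}$ is independent of $I_r$, has the law of $I_\ell$, and satisfies $\E|I_{r+\ell}-I'_{r+\ell}|\le C\rho^\ell$. Hence $|\Cov(I_r,I_{r+\ell})|\le C\rho^\ell$, and Error~II has variance at most $C/n$. Letting $r\to\infty$ gives $|\E I_\ell-F(y)|\le C\rho^\ell$, so $|\text{Error III}|\le C/n$.
\end{proof}

\section{Proofs of Lemma \ref{l:var} and Theorem \ref{t:rate}}

\begin{proof}[Proof of Lemma \ref{l:var}]
Since $X_i\ge\mu_i+Z_i$ and $\alpha_i\ge1/2$, we have $q_i\ge-\bar\mu$. Equation~\eqref{model} gives $X^+\le\bar\mu\mathbf 1+Z^++AX^+$. Hence
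\[
X_i\le\frac{\bar\mu}{1-\theta}+V,\qquad V=\sum_k\big[(I-A)^{-1}\big]_{ik}Z_k^+ .
\]
By Markov's inequality, the median of $V$ is at most $2\E V\le1/(1-\theta)$. Moreover, $V$ is a $1/(1-\theta)$-Lipschitz function of $Z$. The Gaussian isoperimetric inequality states that an $L$-Lipschitz function of $Z$ exceeds its median by more than $Lz$ with probability at most $\bar\Phi(z)$ \citep{Ledoux}. Therefore $q_i\le\bar q$.

Let $F_i$ be the marginal distribution function of $X_i$. Lemma~\ref{l:cdf}(i) with no pins gives $|\hat q_i-q_i|\le C|F_i(\hat q_i)-\alpha_i|$. The projection in Step~1 can only decrease the right side. Without the projection, $F_i(\hat q_i)$ is the $\lceil n\alpha_i\rceil$-th of $n$ uniform order statistics, whose mean distance from $\alpha_i$ is at most $2/\sqrt n$. Finally, Assumption~\ref{a2} gives $|d_i(\hat q_i)-d_i(q_i)|\le|\hat q_i-q_i|/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
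Apply Lemma~\ref{l:cdf} with $j=N$, $v=q$ and $v'=\hat q$. The moment bound gives $|\cv|\le C$. The density bound then gives
\begin{equation}\label{gap}
F(\cv+\varepsilon)\ge\beta+\varepsilon/C,\qquad F(\cv-\varepsilon)\le\beta-\varepsilon/C .
\end{equation}
If $|\hat Y-\cv|>\varepsilon$, then $\hat F_n(\cv+\varepsilon)<\beta$ or $\hat F_n(\cv-\varepsilon)\ge\beta$. In either case, $|\hat F_n-F|\ge\varepsilon/C$ at one of two fixed points. By Lemmas~\ref{l:cdf}(ii) and~\ref{l:var}, the mean error at each point is at most $C/(\delta\sqrt n)$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma \ref{l:range}}

\begin{proof}
(i) We have $3\vartheta\le4\theta\le1$, $H_0\le1/8$ and $\theta^3z^2\le1/5$. Hence
\[
(3\vartheta)^{3/2}\bar q\le\frac43+\frac{32}{3\sqrt5}\le6.12,\qquad(3\vartheta)^{3/2}\bar x\le\frac98+\frac{6.12}3=3.165 .
\]
For $w=\vartheta r$ with $0\le r\le1$, this gives
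\[
\sqrt{12\,wK_1(\bar H(w))}\le\sqrt r\,\big[2.385+2.04(1-r)+1.055\,r\big].
\]
The right side increases on $[0,1]$ and equals $3.44$ at $r=1$. Thus $\rho\le3.44^2/12<1$. If $\alpha\le0.999$, then $z_\alpha<3.1$, so $\theta^3z_\alpha^2<1/5$ for all $\theta\le1/4$.

(ii) As $\alpha\to1$, we have $\theta\to0$ and $\theta z\to\infty$. Moreover, $\vartheta\sim\theta$, $\bar q\sim z$, $\bar x=o(z)$ and $H_0\to0$. Hence $\bar H(w)+14=(\vartheta-w)z+o(\theta z)$ uniformly in $w$. Since $\max_ww(\vartheta-w)^2=4\vartheta^3/27$,
\[
\max_wwK_2(\bar H(w))\ \longrightarrow\ \frac18\cdot\frac4{27}\,\lambda=\frac\lambda{54}<1 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:common}}

\begin{proof}
The tail and density bounds in the proof of Lemma~\ref{l:var} hold in every scenario. Hence that lemma holds for the mixture. Let $p_l$ be the probability of scenario $l$. In that scenario, let $F_l$ be the distribution function of $Y$ given $(X_1,\dots,X_m)=q$, and let $f_{l,i}$ be the density of $X_i$ given $X_k=q_k$, $k<i$. By Bayes' formula, the distribution function in \eqref{covar} is
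\begin{equation}\label{mix}
F=\frac{\sum_la_lF_l}{\sum_la_l},\qquad a_l=p_l\prod_{i=1}^mf_{l,i}(q_i).
\end{equation}
By Lemma~\ref{l:cdf}(i), $f_{l,i}(q_i)\ge1/C$, and $F$ satisfies \eqref{gap}.

Put $B=2|t|+2+|b|+|h|$. On $[t,t+1]$, the function $\log\pi_\omega$ is $B$-Lipschitz apart from at most two jumps of size $g$. Integrating over $[t,t+1/B]$ shows that $\pi_\omega(t)\le CB$. Thus $|\pi_\omega'(t)|\le CB^2$ away from the jumps. By \eqref{bh} and Assumption~\ref{a2}, $f_{l,i}$ is $C$-Lipschitz on $(q_i-\delta,q_i+\delta)$.

Let $\hat q$ and $\tilde q$ come from independent runs of Step~1, and let $\eta=n^{-1/4}$. We may assume that $\eta\le\delta/2$, since the theorem is otherwise trivial. Estimate $f_{l,i}(q_i)$ by
\[
\big[\hat F_{l,i}(\tilde q_i+\eta)-\hat F_{l,i}(\tilde q_i)\big]/\eta,
\]
where $\hat F_{l,i}$ is the empirical distribution function of $x_i$ over $n$ sweeps in scenario $l$ with $\hat q_1,\dots,\hat q_{i-1}$ pinned. The event $|\tilde q_i-q_i|\ge\eta$ has probability at most $C\eta$. Off this event, Lemma~\ref{l:cdf}(ii) bounds the mean error by $C\eta+C/(\eta\delta\sqrt n)\le C\eta/\delta$.

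Estimate $F_l$ by Step~2 in scenario $l$. Insert all the estimates in \eqref{mix}, and let $\tilde Y$ be the $\beta$-quantile of the result (or zero if all the weights vanish). Fix a small constant $c>0$. By Markov's inequality and a union bound, the following hold outside an event of probability at most $CSm^2\eta/(c\varepsilon\delta)$. All $Sm$ density estimates have relative error at most $c\varepsilon/m$, and all $2S$ values $F_l(\cv\pm\varepsilon)$ are estimated to within $c\varepsilon$. Then $F(\cv\pm\varepsilon)$ is estimated to within $Cc\varepsilon$. For $c$ small enough, \eqref{gap} gives $|\tilde Y-\cv|\le\varepsilon$.
\end{proof}

\section{Proof of Lemma \ref{l:phase}}

\begin{proof}
Let $t_0=h+wh/2$. First take $\bar p_1=\bar p_2=\infty$ and $c_1=t_0/2$. Let $P(v)$ be the probability of $\{s+v>0\}$ under the density proportional to $\varphi(s)e^{h(s+v)^+}$. Then
\[
\Lambda_2'(v)=hP(v),\qquad\frac{P(v)}{1-P(v)}=e^{hv+h^2/2}\,\frac{\Phi(v+h)}{\Phi(-v)} .
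\]
It follows that $P(-h/2)=1/2$ and $\Lambda_2''\ge h^2P(1-P)>0$. In particular, $\Lambda_2''(-h/2)\ge h^2/4$.

The same formula, with $(t_0,-c_1)$ in place of $(h,v)$, shows that a borrower tilted by $t_0$ defaults with probability $1/2$. Given default, its shortfall is an $N(t_0/2,1)$ variable conditioned to be positive, whose mean is at least $t_0/2$. Hence the tilted variance satisfies $\Lambda_1''(t_0)\ge t_0^2/16\ge h^2/16$, and
\[
w^2\Lambda_2''(-h/2)\,\Lambda_1''(t_0)\ge w^2h^4/64>1 .
\]

Now let $\bar p_1\to\infty$ and $c_1\to t_0/2$ through rationals, with $\bar p_2=(1+w)\bar p_1$ and $u_0=\Lambda_1'(t_0)$. The functions $\Lambda_1,\Lambda_2$ and their first two derivatives converge locally uniformly to those above. For $\Lambda_2$, this follows by differentiating $\int\varphi(s-v)e^{h\min\{s^+,\bar p_2\}}ds$ under the integral. A finite cap lowers the tilted probability of default, so $0\le\Lambda_2'\le hP$ everywhere. We can therefore fix $c_1,\bar p_1$ and $\gamma_0>0$ such that $\Lambda_2'-h/2$ has exactly one zero $v_0$ on $(-\infty,wu_0]$, is positive on $[0,wu_0]$, and
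\[
w^2\Lambda_2''(v_0)>\frac1{\Lambda_1''(t_0)}+\gamma_0^2 .
\]

The first two derivatives of $\Lambda_1^*$ at $u_0$ are $t_0$ and $1/\Lambda_1''(t_0)$. Thus $\psi'(u_0)=w[\Lambda_2'(wu_0-c_2)-h/2]$. If this vanishes for some $c_2\ge0$, then $wu_0-c_2=v_0$ and $\psi''(u_0)>0$. Hence $u_0$ is not a maximizer for any $c_2\ge0$.

For $c_2=0$, we have $\psi'>0$ on $(0,u_0]$. For large $c_2$, we have $\psi'<0$ on $[u_0,\bar p_1)$. Consider the set of $c_2\ge0$ for which some maximizer is at least $u_0$, and the set for which some maximizer is at most $u_0$. Both sets are closed and nonempty, and they cover $[0,\infty)$. They therefore have a common point, at which $\psi$ has a maximizer on each side of $u_0$.
\end{proof}

\section{Proof of Theorem \ref{t:hard}}

We use two known results. First, there is $\eta_0>0$ such that it is NP-hard to compute the independence number $\iota$ of a $3$-regular graph with $k$ vertices to within $\eta_0k$ \citep{CC}. Second, Cram\'er's theorem \citep{DZ} and the continuity of $\Lambda_1^*$ imply that the mean of $M$ independent borrower shortfalls lies in a fixed nondegenerate closed interval $U\subset[0,\bar p_1]$ with probability $\exp\{-M\min_U\Lambda_1^*+o(M)\}$.

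\begin{proof}
In this proof $z=z_\alpha$ and $\eta=\eta_0/6$. No constant depends on the graph.

\emph{Part 1: the network.} Choose rationals $a$ and $w$ slightly below $2\theta/3$ and $\theta/3$, and put $h=az$. Since $4\theta^3z^2/27>8$, we can arrange that $wh^2>8$. Take $c_1,\bar p_1,\bar p_2,u_0$ from Lemma~\ref{l:phase}. For a small rational $\gamma$, take $c_2$ from that lemma, and let $u_-<u_+$ be the smallest and largest maximizers of $\psi$. After $\gamma$, we will choose a small rational $\tau\in(0,1)$, then a number $a_1$ close to $a$, and finally a large integer $M$.

Given a $3$-regular graph with $k$ vertices and edge set $E$, create the following institutions for each vertex $v$.
\begin{itemize}
\item There are $M$ \emph{borrowers} with parameters $(c_1,\bar p_1)$ and no interbank claims. Let $u_v$ be their average shortfall.
\item There are $M$ \emph{lenders} with parameters $(c_2,\bar p_2)$. Each has exposure (entry of $A$) $w/M$ to every borrower of $v$.
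\item There are $M^2$ \emph{observers of type I}. Each has exposure $a_1/M^2$ to every borrower of $v$, and $a/M^2$ to every lender of $v$.
\item There are $M$ \emph{observers of type II}. Each has exposure $\gamma/M$ to every borrower of $v$, and $\gamma\tau/M$ to every borrower of the three neighbors of $v$.
\end{itemize}
Add a target institution with exposure $w/(kM)$ to every borrower, so that $Y=Z_N+\frac wk\sum_vu_v$. The conditioning institutions are the observers, all at level $\alpha$. Give the observers and the target the cap $1$ and a large constant capital. Their contagion losses are bounded, so Assumption~\ref{a2} holds with $\delta=1$. The network is acyclic and has $O(k)$ institutions. For large $M$, its connectivity is at most
\begin{equation}\label{conn}
w+\max\{a,a_1\}+4\gamma+w/M .
\end{equation}

\emph{Part 2: the conditional law.} Observers owe nothing within the network. An observer with contagion loss $B$ and VaR $q$ therefore multiplies the joint law of the borrowers and lenders by the likelihood $\varphi(q-B)$.

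For type I, we have $0\le B\le O(1/M)$, and hence $q=z+O(1/M)$. The $M^2$ observers at $v$ contribute the log-likelihood
\[
-\tfrac12M^2(q-B)^2=\text{const}+za_1Mu_v+h\sum_{\text{lenders $i$ of }v}\sigma_i(X_i)+O(1).
\]
Integrating out the shocks of the lenders replaces the sum term by $M\Lambda_2(wu_v-c_2)$.

For type II, let $u_*=\Lambda_1'(0)$ be the unconditional mean shortfall. The law of large numbers gives $q=z+\gamma(1+3\tau)u_*+o(1)$ as $M\to\infty$, and $q$ does not depend on the graph.

Consequently, the conditional law of $\mathbf u=(u_v)$ has, with respect to its unconditional product law, a density proportional to $\exp\{M\Xi(\mathbf u)+k\,o(M)\}$. The error is uniform in $\mathbf u$, and
\[
\Xi(\mathbf u)=\sum_v\Big[za_1u_v+\Lambda_2(wu_v-c_2)-\frac12\Big(z-\gamma(u_v-u_*)-\gamma\tau\sum_{v'\sim v}(u_{v'}-u_*)\Big)^2\Big].
\]
Since the graph is $3$-regular, the squared terms sum to
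\[
\text{const}+\lambda\sum_vu_v-\frac{\gamma^2}2\sum_v(u_v-u_0)^2-2\gamma^2\tau\sum_{vv'\in E}(u_v-u_-)(u_{v'}-u_-)+O(\tau^2k),
\]
where $\lambda=z\gamma(1+3\tau)+\gamma^2(u_*-u_0)+6\gamma^2\tau(u_*-u_-)$. Define $a_1$ by
\[
za_1=h-\lambda+\gamma^2\tau(u_+-u_-).
\]
Then $a_1=a+O(\gamma)$, uniformly in $\tau\le1$ and $u_\pm\in[0,\bar p_1]$. We can thus fix $\gamma$ so small that $a_1>0$ and \eqref{conn} is strictly below $\theta$ for all large $M$. Put
\[
s_v=\frac{u_v-u_-}{u_+-u_-},\qquad\tau'=\gamma^2(u_+-u_-)^2\tau,\qquad Q(s)=\sum_vs_v-2\sum_{vv'\in E}s_vs_{v'} .
\]
By \eqref{psi},
\begin{equation}\label{Psi}
\Xi(\mathbf u)-\sum_v\Lambda_1^*(u_v)=\text{const}+\Psi(\mathbf u)+O(\tau^2k),\qquad\Psi(\mathbf u)=\sum_v\big[\psi(u_v)-\max\psi\big]+\tau'Q(s).
\end{equation}
In the network, we replace $c_2$ and $a_1$ by nonnegative rationals within $\tau^2$ of them, keeping \eqref{conn} below $\theta$. This changes $\Xi$ by $O(\tau^2k)$, so \eqref{Psi} remains true with the same $\Psi$.

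\emph{Part 3: near-maximizers.} Setting $u_v=u_+$ on a largest independent set and $u_v=u_-$ elsewhere gives $\Psi=\tau'\iota$. We claim that, for small $\tau$,
\begin{equation}\label{near}
\Psi(\mathbf u)\ge\tau'(\iota-\eta k)\quad\Longrightarrow\quad\Big|\sum_vs_v-\iota\Big|\le3\eta k .
\end{equation}
The hypothesis gives $Q(s)\ge\iota-\eta k$. Since $Q(s)=O(k)$, it also gives $\sum_v[\max\psi-\psi(u_v)]=O(\tau k)$. Let $\hat s_v$ be the projection of $s_v$ onto $[0,1]$. The function $\psi$ is continuous and has no maximizer outside $[u_-,u_+]$. Hence, for each $\eta'>0$, there is $C_{\eta'}$ with
\[
|s_v-\hat s_v|\le\eta'+C_{\eta'}\big[\max\psi-\psi(u_v)\big].
\]
Taking $\eta'$ and then $\tau$ small, we obtain $\sum_v|s_v-\hat s_v|\le\eta k$ and $Q(\hat s)\ge\iota-2\eta k$.

Let $\Sigma_1=\sum_v\hat s_v$ and $\Sigma_2=\sum_{vv'\in E}\hat s_v\hat s_{v'}$. We have $\Sigma_1-\Sigma_2\le\iota$. Indeed, the left side is multilinear, so it suffices to check indicator vectors, for which deleting one endpoint of each internal edge leaves an independent set. Together with $\Sigma_1-2\Sigma_2\ge\iota-2\eta k$, this gives $0\le\Sigma_2\le2\eta k$ and $|\Sigma_1-\iota|\le2\eta k$. This proves \eqref{near}.

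\emph{Part 4: concentration.} Fix $\tau$ so small that \eqref{near} holds and the error in \eqref{Psi} is at most $\tau'\eta k/8$. Cut $[0,\bar p_1]$ into $J$ equal closed intervals, which gives $J^k$ cells. The function $\Lambda_1^*$ is uniformly continuous, and $\Xi$ has bounded partial derivatives. Take $J$ and then $M$ large. By Cram\'er's theorem, up to a common factor, the conditional mass of each cell lies between
\[
\exp\big\{M[\Psi(\mathbf u)-\tau'\eta k/4]\big\}\quad\text{and}\quad\exp\big\{M[\Psi(\mathbf u)+\tau'\eta k/4]\big\}
\]
for every $\mathbf u$ in that cell. Comparing with a cell that contains a point where $\Psi=\tau'\iota$, we find that the event $\Psi(\mathbf u)<\tau'(\iota-\eta k)$ has conditional probability at most $J^ke^{-M\tau'\eta k/2}$. This is at most $e^{-k}$ once the constant $M$ is large enough.

\emph{Part 5: recovering $\iota$.} Under the conditional law, $Z_N$ is still standard normal and independent of $\mathbf u$. Put $\varepsilon_0=\eta w(u_+-u_-)$. By Parts~3 and~4, with conditional probability at least $1-e^{-k}$,
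\[
\big|Y-Z_N-wu_--w(u_+-u_-)\,\iota/k\big|\le3\varepsilon_0 .
\]
Hence, for all large $k$,
\[
\big|\cv-\Phi^{-1}(\beta)-wu_--w(u_+-u_-)\,\iota/k\big|\le4\varepsilon_0 .
\]
An approximation of $\cv$ to within $\varepsilon_0$, together with fixed rational approximations of the constants in this display, determines $\iota$ to within $6\eta k=\eta_0k$. The network is constructed in polynomial time, so the problem is NP-hard.
\end{proof}

\end{document}
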